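# Minimax Low-rank Matrix Recovery from Quantized and Erroneous Measurements: The Role of the Number of Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery of a bounded $m\times n$ matrix of rank $r$, $m\ge n$, when a fraction $\epsilon$ of its entries is corrupted before noise and a $K$-level quantizer are applied. The known error bound is of order $\sqrt{r/n}+\sqrt\epsilon$ and does not improve with $K$. We determine the minimax error for all but an exponentially small fraction of the sets of corrupted locations, with adversarial corruption values. For logistic noise, it is of order $\sqrt{r/n}+\epsilon/\min\{K,\log(e+\epsilon^2n/r)\}$, with constants independent of $K$. The rate is also determined for Gaussian noise, where the error floor is $\epsilon/K$ for bounded corruptions and $\epsilon/\sqrt K$ for unbounded ones. On the exceptional sets, the same estimator retains the known bound. All results allow missing data. A proximal algorithm attains the optimal rate in mean absolute error. With $W$ copies of each measurement and logistic noise, the floor is of order $\epsilon/(WK)$.**

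***Index Terms*—low-rank matrix, quantization, sparse corruption, minimax rate, Bernstein inequality.**

## I. Introduction

Phasor measurement units in power systems produce confidential data at rates that strain communication networks. Gao, Wang, Wang and Chow [1] addressed both issues by letting each sensor add noise to its reading and transmit one of $K$ labels. The operator then recovers the low-rank data matrix, although some readings were wrong before the noise was added. A designer of such a system needs to know how much bad data it tolerates, and what is gained from more levels.

The main theorem of [1] bounds the root mean square error of a constrained maximum likelihood estimator by $O(\sqrt{r/n}+\sqrt\epsilon)$, where $\epsilon=s/(mn)$ and $s$ is the number of errors. The error-free rate is thus preserved when $s=O(rm)$. The experiments in [1] show that more levels help when errors are frequent. The authors point out that their bound does not capture the dependence on $K$: for logistic noise, its constant is smallest at $K=2$.

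Recovery from quantized measurements without errors is studied in [2]–[5], and [6] removes logarithmic factors from several matrix completion bounds. Ref. [7] treats low-rank plus sparse models with general links, including binary observations, with bounds in which each corrupted entry counts as a degree of freedom. The worst-case rates for unquantized data in [8], [9] likewise contain $\sqrt\epsilon$. This term disappears in [10], which assumes unquantized data, incoherence, and errors with random locations and random signs.

In location estimation, arbitrary contamination causes a bias of order $\epsilon$ [11], [12]; see [13] for robust mean estimation under quantization. An error that precedes the noise is called a mean shift. Kotekal and Gao [14] showed that for unquantized Gaussian data, mean shifts are less harmful by the square root of a logarithm, and [15] treats general noise. Apart from [1], these two works are the closest to ours. Neither concerns quantized data or matrices.

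This paper finds the minimax rate jointly in the dimensions, the rank, the sampling rate, the number of errors, and the number of levels. The upper bound holds for almost every set of error locations, even if the matrix and the error values are chosen with knowledge of that set. Some sets must be excluded, since $\sqrt\epsilon$ is unavoidable when the errors fill a submatrix. Passing from $\sqrt\epsilon$ to $\epsilon$ is the matrix counterpart of [11], [12]. Our main contribution is the further gain from the number of levels, the point at which this gain saturates, and the matching lower bounds. To our knowledge, these are new.

Section II states the problem. Section III gives the upper bound, the lower bound, and an algorithm. Section IV treats multiple copies, and Section V discusses limitations. The Appendix contains the proofs.

## II. Problem Formulation and Motivation

Let $m\ge n\ge r\ge1$ and $m\ge2$. We write $\|\cdot\|_\infty$, $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the entrywise maximum, Frobenius, spectral and nuclear norms. The data matrix $L^*$ belongs to
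$$\mathcal L=\{X\in\mathbb R^{m\times n}:\operatorname{rank}(X)\le r,\ \|X\|_\infty\le\alpha\}.$$
The error matrix $C^*$ vanishes outside an unknown set $S$ of $s$ entries, where $\epsilon=s/(mn)\le\epsilon_0<1/2$. We consider two error classes. *Bounded* errors satisfy $\|C^*\|_\infty\le\alpha$, as in [1], and *unbounded* errors are arbitrary. Let $\mathcal U=[-2\alpha,2\alpha]$ in the first case and $\mathcal U=\mathbb R$ in the second.

The noise variables $N_{ij}$ are i.i.d. with a known distribution function $\Phi$. It is either logistic, $\Phi(x)=1/(1+e^{-x/\sigma})$, or that of $\mathcal N(0,\sigma^2)$. Given $K\ge2$ and boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$, the label $Y_{ij}\in[K]=\{1,\dots,K\}$ equals $l$ when $L^*_{ij}+C^*_{ij}+N_{ij}\in(\omega_{l-1},\omega_l]$. Thus
$$P(Y_{ij}=l)=f_l(L^*_{ij}+C^*_{ij}),\qquad f_l(u)=\Phi(\omega_l-u)-\Phi(\omega_{l-1}-u).\tag{1}$$
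Each label is received independently with probability $p\ge(\log m)/m$, and $\Omega$ denotes the set of received entries. Theorem 1 of [1] concerns $p=1$. The pair $(L^*,C^*)$ may depend on $S$, but not on $N$ or $\Omega$.

We assume that, for some $\beta,\beta_0>0$,
$$\omega_1,\dots,\omega_{K-1}\in[-\beta,\beta],\qquad \omega_{l+1}-\omega_l\ge\beta_0/K\ \text{ for all } l.\tag{2}$$
Uniform quantizers on a fixed range satisfy (2). The letters $c$ and $C$, with or without numerical subscripts, denote positive constants that depend only on $\alpha,\sigma,\beta,\beta_0,\epsilon_0$. **They do not depend on $m,n,r,s,p$ or $K$.** Accuracy is measured by
$$\operatorname{err}_2(X)=\frac{\|X-L^*\|_F}{\sqrt{mn}},\qquad \operatorname{err}_1(X)=\frac1{mn}\sum_{i,j}|X_{ij}-L^*_{ij}|\le\operatorname{err}_2(X).$$

Suppose that $S$ contains a submatrix with at least $s/2$ entries, and let $E$ be its indicator matrix. Then $(L^*,C^*)=(\alpha E,-\alpha E)$ and $(0,0)$ generate the same data, which forces an error of order $\sqrt\epsilon$ for every $K$ (cf. [8]). Such sets are very atypical of sporadic faults, which leads to the following questions.

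**(P1)** What is the smallest achievable error for almost all sets $S$ of size $s$?

**(P2)** How does its limit for large matrices change if each sensor sends $W$ labels with independent noise?

The restriction $\epsilon<1/2$ is necessary. At $\epsilon=1/2$, the zero matrix with errors $\alpha$ on $S$ gives the same data as the constant matrix $\alpha$ with errors $-\alpha$ on the complement of $S$.

## III. Optimal Recovery from Quantized and Erroneous Measurements

A corrupted label cannot have an arbitrary distribution, because it still obeys (1). We exploit this through functions of the label that may be large, but whose expectation is bounded under every admissible error.

**Definition 1.** Let $\tau>0$ and $A\ge1$. A function $\psi:[-\alpha,\alpha]\times[K]\to[-A,A]$ is a *$(\tau,A)$-score* if it is $A$-Lipschitz in its first argument, and $G(x,u)=\sum_l\psi(x,l)f_l(u)$ satisfies, for all $|x|\le\alpha$,
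$$|G(x,u)|\le1\quad(u\in\mathcal U),\qquad (x-u)G(x,u)\ge\frac{(x-u)^2}{\tau+|x-u|}\quad(|u|\le\alpha).\tag{3}$$

In other words, $G(x,u)$ approximates the sign of $x-u$ at resolution $\tau$. With $w(d)=d(\tau+|d|)$, we compare two candidate matrices by
$$T(X,X')=\frac1p\sum_{(i,j)\in\Omega}w\Big(\frac{X_{ij}-X'_{ij}}2\Big)\,\psi\Big(\frac{X_{ij}+X'_{ij}}2,Y_{ij}\Big),$$
and we estimate $L^*$ by
$$\hat L\in\arg\min_{X\in\mathcal L}\ \max_{X'\in\mathcal L}T(X,X').\tag{4}$$
Estimation by pairwise tests goes back to Le Cam and Birgé, and the min-max form follows [16]. The weight $w$ is chosen to turn (3) into a quadratic margin.

### A. Theoretical recovery guarantee

We first define the quantities in the rate. Let $a=1/2$ for Gaussian noise with unbounded errors, and $a=1$ otherwise. Let $\ell(k)=k$ for logistic noise, and $\ell(k)=k\log(ek)$ for Gaussian noise. Set
$$\Gamma=\frac{\epsilon^2np}{r},\qquad k_*=\max\{k\in[K]:\ell(k)\le\log(e+\Gamma)\},$$
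$$\mathcal R=\min\Big\{1,\sqrt{\frac r{np}}\Big\}+\frac{\epsilon}{k_*^{\,a}}.\tag{5}$$

**Proposition 1.** *For every $k\in[K]$, there is an explicit $(\tau,A)$-score with $\tau\le Ck^{-a}$ and $A\le e^{C\ell(k)}$.*

In the rest of this section we use this score with $k=\max\{1,\lfloor k_*/C_1\rfloor\}$, where $C_1$ is a sufficiently large constant.

**Theorem 1.** *There is a family $\mathcal G$, containing all but a fraction $e^{-m}$ of the sets of $s$ entries, with the following property. Fix any set $S$ of $s$ entries, any $L^*\in\mathcal L$, and any $C^*$ in the error class that vanishes outside $S$. With probability at least $1-e^{-pm}$, every solution of (4) satisfies*
$$\operatorname{err}_2(\hat L)\le C\,\mathcal R\qquad\text{if } S\in\mathcal G,\tag{6}$$
$$\operatorname{err}_2(\hat L)\le C\Big(\sqrt{\frac r{np}}+\sqrt\epsilon\Big)\qquad\text{for every } S.\tag{7}$$

For large $\Gamma$, the second term of (5) has the following order.

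| Noise | Errors | Order of $\epsilon/k_*^a$ |
|---|---|---|
| Logistic | bounded or unbounded | $\epsilon/\min\{K,\log\Gamma\}$ |
| Gaussian | bounded | $\epsilon/\min\{K,\log\Gamma/\log\log\Gamma\}$ |
| Gaussian | unbounded | $\epsilon/\sqrt{\min\{K,\log\Gamma/\log\log\Gamma\}}$ |

At $p=1$, (7) has the order of the bound on $L^*$ in [1, Theorem 1]. For bounded errors, it also gives the order of the bound on $L^*+C^*$ there, since $\|C^*\|_F\le\alpha\sqrt s$.

The bound (6) is stronger in two ways. First, the error-free rate persists up to $s=O(m\sqrt{rn})$ instead of $s=O(rm)$. Second, beyond that point the error decreases with $K$. For a fixed fraction of errors, the bound of [1] does not tend to zero, whereas (6) does whenever $K\to\infty$ and $np/r\to\infty$.

We remark that (4) also covers the general strictly log-concave model of [1]. Suppose that $f_l\in C^2$, $|f_l'|/f_l\le L_\alpha$ and $-(\log f_l)''\ge\gamma_\alpha>0$ on $[-2\alpha,2\alpha]$. For $\psi=-f_l'/(L_\alpha f_l)$, we have $|\psi|\le1$, $G(u,u)=0$ and $\partial_xG\ge\gamma_\alpha/L_\alpha$. Hence $\psi$ is a score with $\tau=L_\alpha/\gamma_\alpha$. Lemma 3 in Appendix-B then gives (7), as well as (7) with $\epsilon$ in place of $\sqrt\epsilon$ for almost all $S$, with constants depending on the model.

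### B. Optimality of the recovery guarantee

**Theorem 2.** *There is a distribution of $(S,L^*,C^*)$ under which $S$ is uniform among the sets of $s$ entries, $L^*\in\mathcal L$ is independent of $S$, and $C^*$ belongs to the error class and vanishes outside $S$, such that every estimator $\hat X$ satisfies*
$$P\big(\operatorname{err}_1(\hat X)\ge c\,\mathcal R\big)\ge1-2e^{-m/32}.\tag{8}$$
*If $s\ge m$, the same holds with $\epsilon K^{-a}$ in place of $\mathcal R$ for arbitrary boundaries, without (2).*

Since $S$ is uniform, discarding an exponentially small fraction of the sets cannot remove this obstruction. Theorems 1 and 2 therefore answer (P1): the minimax rate is $\mathcal R$, in both $\operatorname{err}_1$ and $\operatorname{err}_2$.

In particular, when $r\le np$, errors leave the order of the rate unchanged if and only if $s=O(m\sqrt{rn/p})$. No placement of the boundaries beats the order $\epsilon K^{-a}$, and levels beyond $k_*$ improve only constants. Against gross errors, logistic noise has a smaller floor than Gaussian noise by a factor of order $\sqrt K$.

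### C. A proximal algorithm and its recovery guarantee

We do not know how to solve (4) efficiently. The same score can, however, be used in a proximal gradient method. Let
$$F(X)=\frac1p\sum_{(i,j)\in\Omega}\int_0^{X_{ij}}\psi(x,Y_{ij})\,dx,\qquad\lambda=C_2A\sqrt{m/p},$$
where $C_2$ is a sufficiently large constant.

> **Algorithm 1.** Set $X^0=0$. For $t=0,\dots,\lceil2\alpha n/p\rceil-1$, compute
> $$X^{t+1}=\arg\min_{\|X\|_\infty\le\alpha}\ \langle\nabla F(X^t),X\rangle+\frac A{2p}\|X-X^t\|_F^2+\lambda\|X\|_*.$$
> Return $\tilde L=X^{t+1}$ for the index $t$ that minimizes $\|X^{t+1}-X^t\|_F$.

Each step is a strongly convex program. Although $F$ need not be convex, approximate stationarity is enough, in the spirit of [21].

**Theorem 3.** *In the setting of Theorem 1 with $S\in\mathcal G$, with probability at least $1-e^{-pm}$,*
$$\operatorname{err}_1(\tilde L)\le C\,\mathcal R,\qquad\operatorname{err}_2(\tilde L)\le C\Big(\sqrt{\frac r{np}}+\frac{\epsilon}{k_*^{\,a/2}}\Big).\tag{9}$$

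Algorithm 1 is thus minimax optimal in mean absolute error for every $K$, and in Frobenius error for bounded $K$.

## IV. Extension to Multiple Copies of the Measurements

In (P2), each received entry consists of $W$ independent labels with law (1). The error $C^*_{ij}$ is common to all copies, as in [1]. The constants $c$ and $C$ below do not depend on $W$.

**Theorem 4.** *Suppose that the noise is logistic, and consider either error class. In the sense of (6), some estimator satisfies*
$$\operatorname{err}_2(\hat L)\le A'\sqrt{\frac r{np}}+\frac{C\epsilon}{WK},\tag{10}$$
*where $A'$ may depend on $W$ and the quantizer, but not on $m,n,r,s,p$. If $s\ge m$, then in the sense of (8), every estimator satisfies $\operatorname{err}_1(\hat X)\ge c\epsilon/(WK)$.*

Consider a budget of $B$ bits per entry, and let $np/r\to\infty$. Sending $B$ binary labels leaves an error of order $\epsilon/B$, while sending one label with $2^B$ levels leaves an error of order $\epsilon/2^B$. This agrees qualitatively with the comparison at equal communication cost in [1, Fig. 11], which used a different estimator.

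## V. Conclusion and Discussions

For almost all error locations, we have determined how the optimal recovery error depends on the number of errors and the number of quantization levels. Several questions remain open. We have not tracked the dependence of the constants on $\alpha/\sigma$. The Frobenius bound for Algorithm 1 exceeds the optimal rate by a factor of at most $\sqrt{k_*}$. For $W>1$, we have determined only the floor, and only for logistic noise. Finally, our data losses are random, so the deterministic sampling model in [1, Section V] is not covered.

## Appendix

### A. Supporting lemmas for the upper bounds

**Lemma 1.** *Let $(B_{ij},\phi_{ij})$ be independent pairs, each taking finitely many values. Suppose that $B_{ij}$ is Bernoulli$(p)$ with $pm\ge\log m$, and that $\phi_{ij}$ is a $\Lambda B_{ij}$-Lipschitz function on $[-2\alpha,2\alpha]$ with $\phi_{ij}(0)=0$. With probability at least $1-e^{-5pm}$, all $D$ with $\|D\|_\infty\le2\alpha$ satisfy*
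$$\sum_{i,j}\big(\phi_{ij}(D_{ij})-\mathbb E\phi_{ij}(D_{ij})\big)\le\Lambda\big(C_0\sqrt{pm}\,\|D\|_*+\alpha\big),$$
*where $C_0$ is an absolute constant.*

When applying the lemma, we extend functions given on a subinterval by their endpoint values.

*Proof:* Assume $\Lambda=1$, and let $\lambda_0=C_0\sqrt{pm}$. Let $V$ be the supremum over $D$ of the left-hand side minus $\lambda_0\|D\|_*$. Taking $D=0$ shows that $V\ge0$. Symmetrization with independent signs $\xi_{ij}$ gives
$$\mathbb EV\le2\,\mathbb E\sup_D\Big\{\sum\xi_{ij}\phi_{ij}(D_{ij})-\tfrac{\lambda_0}2\|D\|_*\Big\}.$$
We use contraction in the form of [22]. For any bounded function $h$,
$$\begin{aligned}\mathbb E_{\xi_{ij}}\sup_D\{h(D)+\xi_{ij}\phi_{ij}(D_{ij})\}&\le\tfrac12\sup_{D,D'}\{h(D)+h(D')+B_{ij}|D_{ij}-D'_{ij}|\}\\&=\mathbb E_{\xi_{ij}}\sup_D\{h(D)+\xi_{ij}B_{ij}D_{ij}\}.\end{aligned}$$
Apply this to each entry in turn, and set $Z_{ij}=\xi_{ij}B_{ij}$. Then
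$$\mathbb EV\le\mathbb E\sup_D\{2\langle Z,D\rangle-\lambda_0\|D\|_*\}\le4\alpha mn\,P(\|Z\|_2>\lambda_0/2).$$
The entries of $Z$ are independent, symmetric, bounded by one, and of variance $p$. By [23, Corollary 3.12], applied to the symmetric dilation of $Z$,
$$P(\|Z\|_2\ge C\sqrt{pm}+t)\le2me^{-ct^2}\qquad(t\ge0)$$
with absolute constants. Since $2\le m\le e^{pm}$, a large $C_0$ gives $\mathbb EV\le\alpha e^{-5pm}$. Markov's inequality completes the proof. ∎

In Appendices A and B, constants may also depend on an upper bound for $\tau$. For the scores that we construct, $\tau\le C$. Define
$$\varphi_0(d)=\frac{d^2}{\tau+|d|},\qquad\varphi_1(d)=2d^2+\tau|d|,\qquad\varphi_2(d)=\varphi_0(d)+|d|.$$

**Lemma 2.** *For all but a fraction $e^{-m}$ of the sets $S$ of size $s$, the following holds for $\varphi\in\{\varphi_1,\varphi_2\}$ and all $D$ with $\|D\|_\infty\le2\alpha$:*
$$\sum_{(i,j)\in S}\varphi(D_{ij})\le\epsilon\sum_{i,j}\varphi(D_{ij})+C(\sqrt m\,\|D\|_*+1).\tag{11}$$

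*Proof:* First let $S$ contain each entry independently with probability $\epsilon$. Lemma 1, with $p=1$ and $\phi_{ij}=\mathbf 1_{[(i,j)\in S]}\varphi$, shows that (11) fails with probability at most $2e^{-5m}$. The value $s$ is the mode of $|S|$, so $P(|S|=s)\ge1/(mn+1)\ge e^{-m}$. Given $|S|=s$, the set is uniform, and the failure probability is at most $2e^{-4m}\le e^{-m}$. ∎

We let $\mathcal G$ be the family of sets in Lemma 2.

### B. Proof of Theorem 1

**Lemma 3.** *For any $(\tau,A)$-score on any finite label alphabet, with probability at least $1-e^{-pm}$, every solution of (4) satisfies*
$$\operatorname{err}_2(\hat L)\le C\Big(A\sqrt{\frac r{np}}+\sqrt\epsilon\Big).$$
*If $S\in\mathcal G$, then $\sqrt\epsilon$ can be replaced by $\epsilon\tau$.*

*Proof:* For $X\in\mathcal L$, let $D=(X-L^*)/2$, so that $\|D\|_*\le\sqrt{2r}\|D\|_F$. Entry $(i,j)$ contributes $w(D_{ij})G(L^*_{ij}+D_{ij},L^*_{ij}+C^*_{ij})$ to $\mathbb ET(X,L^*)$. By (3), this is at least $D_{ij}^2$ outside $S$, and at least $-D_{ij}^2-\tau|D_{ij}|$ on $S$.

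Apply Lemma 1 to $\phi_{ij}(d)=-\mathbf 1_{[(i,j)\in\Omega]}w(d)\psi(L^*_{ij}+d,Y_{ij})$, with $\Lambda\le CA$. With the stated probability, all $X\in\mathcal L$ satisfy
$$T(X,L^*)\ge\|D\|_F^2-\sum_S\varphi_1(D_{ij})-CA\big(\sqrt{rm/p}\,\|D\|_F+1/p\big).$$
The sum over $S$ is always at most $Cs$. If $S\in\mathcal G$, it is also at most
$$2\epsilon\|D\|_F^2+\epsilon\tau\sqrt{mn}\,\|D\|_F+C(\sqrt{rm}\,\|D\|_F+1).$$
Since $1-2\epsilon\ge1-2\epsilon_0>0$, Young's inequality gives
$$T(X,L^*)\ge c\|X-L^*\|_F^2-\mathcal E\qquad(X\in\mathcal L).$$
Here $\mathcal E=C(A^2rm/p+s)$ in general, and $\mathcal E=C(A^2rm/p+\epsilon^2\tau^2mn)$ for $S\in\mathcal G$. By (4) and the antisymmetry of $T$,
$$c\|\hat L-L^*\|_F^2-\mathcal E\le T(\hat L,L^*)\le\max_{X'}T(L^*,X')=\max_{X'}\{-T(X',L^*)\}\le\mathcal E.$$
This proves the lemma. ∎

*Proof of Theorem 1:* Our choice of $k$ satisfies $k\ge k_*/(2C_1)$. Since $\ell(t)/t$ is nondecreasing, it also satisfies $\ell(k)\le\max\{1,\ell(k_*)/C_1\}$. For large $C_1$, Proposition 1 therefore gives $A\le C(e+\Gamma)^{1/4}$.

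If $\Gamma\le1$, then $A\le C$. If $\Gamma>1$, then $A\sqrt{r/(np)}\le C\epsilon\Gamma^{-1/4}\le C\epsilon/k_*$, because $k_*\le\log(e+\Gamma)$. In both cases,
$$\tau\le Ck_*^{-a},\qquad A\sqrt{\frac r{np}}\le C\Big(\sqrt{\frac r{np}}+\frac\epsilon{k_*}\Big).\tag{12}$$
The theorem follows from Lemma 3, (12), and the trivial bound $\operatorname{err}_2(\hat L)\le2\alpha$. ∎

### C. Proof of Proposition 1

We approximate an integrated Fejér kernel by functions that have unbiased estimates. This general device is familiar from functional estimation [17]. Let $g_l(u)=\Phi(u-\omega_l)$, which is the expectation of $\mathbf 1_{[Y>l]}$ when the reading is $u$.

*Step 1: Coordinates.* For $\omega_*\in[-\beta,\beta]$, define the following quantities.

| Noise | $v(u)$ | $y_l$ | $\rho(v)$ | $d_i$ | $\kappa_l$ |
|---|---|---|---|---|---|
| Logistic | $\Phi(u-\omega_*)$ | $1-e^{(\omega_*-\omega_l)/\sigma}$ | $1$ | $i+1$ | $1-y_l$ |
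| Gaussian | $(u-\omega_*)/\sigma$ | $(\omega_l-\omega_*)/\sigma$ | $e^{-v^2/2}$ | $1/i!$ | $e^{-y_l^2/2}/\sqrt{2\pi}$ |

In the logistic case, $g_l=(1-y_l)v/(1-y_lv)$. In both cases, if $|y_l|\le1/2$, then $\kappa_l\ge1/4$ and
$$\frac{dg_l}{dv}=\kappa_l\,\rho(v)\sum_{i\ge0}d_i(y_lv)^i.\tag{13}$$
On $[-\alpha,\alpha]$, we have $c\le v'\le C$.

Let $\|H\|_\rho$ be the larger of the supremum norm and the $L^1$ norm of $\rho H$ on $v(\mathcal U)$, and let $M_i=(i!)^{1-a}$. There is a constant $R\ge1$, independent of $\omega_*$, such that $|v|\le R$ on $[-\alpha,\alpha]$ and
$$\|v^i\|_\rho\le R^{i+1}M_i,\qquad d_iM_i\le2^id_jM_j\quad(i\ge j).\tag{14}$$
For $a=1$, the first bound holds because $v(\mathcal U)$ is bounded. For $a=1/2$, it follows from $|v|^ie^{-v^2/2}\le\sqrt{i!}$ and $\int|v|^ie^{-v^2/2}dv\le\sqrt{2\pi\,2^i\,i!}$. The second bound is immediate from the table.

Define $b$ by $6R\sqrt{2b}=1/8$. By the pigeonhole principle, we can choose $\omega_*$ so that the window $[\omega_*,\omega_*+b\sigma]$ contains $K'\ge c_1K$ boundaries, where $c_1\le1$. These boundaries have $0\le y_l\le b$. Steps 2–4 use any $J\ge J_0$ of them, where $J_0$ is a large constant. Sums and products over $l$ run over the selected boundaries.

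*Step 2: Approximate monomials.* Fix $0\le j\le J/2$. Let $\lambda_{jl}$ be the coefficient of $y^j$ in the Lagrange basis polynomial of the node $y_l$, and let $\mu_{ji}=\sum_l\lambda_{jl}y_l^i$. Then $\mu_{ji}=\mathbf 1_{[i=j]}$ for $i<J$. Hence
$$\sum_{i\ge0}\mu_{ji}v^i=\sum_l\frac{\lambda_{jl}}{1-y_lv}=\frac{P_j(v)}{\Pi(v)},\qquad\Pi(v)=\prod_l(1-y_lv),\tag{15}$$
where $P_j$ is the truncation of $v^j\Pi$ to degrees below $J$. The coefficients of (15) are bounded in absolute value by those of $v^j(1+bv)^J(1-bv)^{-J}$. Evaluating this majorant at $v=1/(2b)$ gives $|\mu_{ji}|\le3^J(2b)^{i-j}$.

Define
$$q_j(u)=\sum_l\frac{\lambda_{jl}}{d_j\kappa_l}\,g_l(u),\qquad\hat q_j(Y)=\sum_l\frac{\lambda_{jl}}{d_j\kappa_l}\,\mathbf 1_{[Y>l]}.$$
Then $\hat q_j$ is unbiased for $q_j$. By (13), $dq_j/dv=\rho E_j$, where
$$E_j(v)=v^j+\sum_{i\ge J}\frac{d_i}{d_j}\mu_{ji}v^i.$$
Since $i-j\ge i/2$ for $i\ge J$, (14) yields
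$$\|E_j-v^j\|_\rho\le RM_j\sum_{i\ge J}(6R\sqrt{2b})^i\le2RM_j8^{-J}.\tag{16}$$

*Step 3: The target kernel.* For $0<h\le1$, let
$$\mathcal F(t)=\frac{2h}{\pi}\,\frac{\sin^2(t/h)}{t^2},\qquad\mathcal K(t)=\frac{\mathcal F(t)\rho(t)}{\int_0^\infty\mathcal F\rho}.$$
Both functions are even and have integral one over $[0,\infty)$. The integral $\int_0^t\mathcal F$ is at least $0.45\,t/h$ for $t\le h$, and at least $1-2h/(\pi t)$ for $t\ge h$. In particular, $\int_0^\infty\mathcal F\rho\ge1/4$. Because $\rho$ is nonincreasing on $[0,\infty)$,
$$1\ge\int_0^t\mathcal K\ge\int_0^t\mathcal F\ge\frac t{3h+t}\qquad(t\ge0).\tag{17}$$

Write $H_z(v)=\mathcal K(v-z)/\rho(v)=\sum_jt_j(z)v^j$. Up to the normalizing factor, this function is $\mathcal F(v-z)$ or $\mathcal F(v-z)e^{vz-z^2/2}$. It is entire in both variables. It is bounded by $(C/h)e^{C|v|/h}$ for all complex $v$ and all complex $z$ within distance $h$ of $[-R,R]$. Cauchy's estimates, on $|v|=jh$ and on a circle of radius $h$ around $z$, give
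$$|t_j(z)|,\ |t_j'(z)|\le\frac{\theta^{j+2}}{j!}\quad(z\in[-R,R]),\qquad\theta=C_3/h,\quad C_3\ge1.\tag{18}$$

Fix $\gamma\in(0,1]$ with $(2e\gamma)^aR\le1/4$, and choose $h$ so that $\theta=(\gamma J)^a$. Then $h\le1$ if $J_0$ is large, and
$$|t_j(z)|M_j\le J^2\big((\gamma J)^j/j!\big)^a.$$
The right-hand side is at most $J^2e^J$ for all $j$, and at most $J^2(4R)^{-j}$ for $j>J/2$. By (14) and (16), the function $\tilde H_z=\sum_{j\le J/2}t_j(z)E_j$ satisfies
$$\|\tilde H_z-H_z\|_\rho\le2RJ^3(e/8)^J+RJ^2\sum_{j>J/2}4^{-j}\le\eta:=4RJ^32^{-J}.\tag{19}$$
Since $h$ is of order $J^{-a}$, a large $J_0$ ensures that $\eta(5+2R)^2\le h$.

*Step 4: The score.* Define
$$\psi(x,Y)=\frac1{1+\eta}\sum_{j\le J/2}t_j(v(x))\big(q_j(x)-\hat q_j(Y)\big).\tag{20}$$
Then $(1+\eta)G(x,u)=\int_{v(u)}^{v(x)}\rho\tilde H_{v(x)}\,dv$. With $t=|v(x)-v(u)|$, (19) gives
$$\Big|(1+\eta)G(x,u)-\operatorname{sign}(x-u)\int_0^t\mathcal K\Big|\le\eta\min\{1,t\}.$$
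Hence $|G|\le1$ by (17). If $|u|\le\alpha$, then $c|x-u|\le t\le2R$, and
$$\operatorname{sign}(x-u)\,G(x,u)\ge\frac1{1+\eta}\Big(\frac t{3h+t}-\eta t\Big)\ge\frac t{4h+t}.$$
The last inequality follows from $\eta(3h+t)(4h+t+1)\le h$. Thus (3) holds with $\tau=Ch\le CJ^{-a}$.

*Step 5: The size of the score.* Given $k$, let $J=\lfloor c_1k\rfloor\le K'$. If $J\ge J_0$, select $J$ boundaries in the window whose indices are $\lfloor K'/J\rfloor$ apart. By (2), their nodes $y_l$ are at least $c/J$ apart. If $y_l$ is the $i$th smallest node, then
$$|\lambda_{jl}|\le\frac{2^J(J/c)^{J-1}}{(i-1)!\,(J-i)!}\le C^J.$$
Moreover, $1/d_j\le e^{\ell(J)}$, and $|t_j|,|t_j'|\le J^2e^J$ by (18). The functions $v$ and $g_l$ are $C$-Lipschitz. Therefore (20) and its derivative in $x$ are bounded by $e^{C\ell(k)}$.

If $J<J_0$, then $k\le C$, and we take $\psi(x,Y)=g_1(x)-\mathbf 1_{[Y>1]}$. Here $G(x,u)=g_1(x)-g_1(u)$, and $g_1'\ge c$ on $[-\alpha,\alpha]$. This is a $(C,C)$-score. ∎

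### D. Supporting lemmas for the proof of Theorem 2

Let $I=[-\alpha/2,\alpha/2]$ if $a=1$, and $I=\mathbb R$ if $a=1/2$. We write $\|g\|_I=\sup_I|g|$. We use three published Bernstein inequalities.

- **(B1)** [18] Let $f(x)=P(x)/\prod_{j=1}^k(x-z_j)$, with $P$ real, $\deg P\le k$, and $z_j\in\mathbb R\setminus[-1,1]$. Then, for $|x|<1$,
$$\sqrt{1-x^2}\,|f'(x)|\le\|f\|_{[-1,1]}\sum_j\frac{\sqrt{z_j^2-1}}{|z_j-x|}.$$
Repeated poles are allowed by continuity.
- **(B2)** [19] If $f$ is a real linear combination of $k$ exponentials with real exponents, then $|f'(y)|\le(2k-1)d^{-1}\|f\|_{[y-d,y+d]}$ for all $y$ and $d>0$.
- **(B3)** [20] If $f$ is a real linear combination of $k$ real translates of $e^{-x^2}$, then $\|f'\|_{\mathbb R}\le C\sqrt k\,\|f\|_{\mathbb R}$, with an absolute constant $C$.

**Lemma 4.** *For any $k\ge1$ real nodes $\nu_1,\dots,\nu_k$, every $g\in\operatorname{span}\{1,\Phi(\nu_1-\cdot),\dots,\Phi(\nu_k-\cdot)\}$ satisfies*
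$$\|g'\|_{[0,\alpha/4]}\le Ck^a\|g\|_I.$$
*For logistic noise, linear combinations of $W$-fold products of such functions satisfy the same bound with $Wk$ in place of $k$. The constant depends only on $\alpha$ and $\sigma$.*

*Proof:* For logistic noise, $g$ is a rational function of $e^{u/\sigma}$ with at most $Wk$ poles, all negative, and it is finite at infinity. Map the interval $e^{I/\sigma}$ affinely onto $[-1,1]$ and apply (B1). Each summand there is at most $|z_j|/(|z_j|-|x|)\le1/(1-|x|)$, and $[0,\alpha/4]$ is mapped to a fixed compact subset of $(-1,1)$. The claim follows.

For Gaussian noise with $I=\mathbb R$, (B3) gives $\|g''\|_{\mathbb R}\le C\sqrt k\,\|g'\|_{\mathbb R}$. Combine this with Landau's inequality $\|g'\|_{\mathbb R}^2\le4\|g\|_{\mathbb R}\|g''\|_{\mathbb R}$.

For Gaussian noise with bounded $I$, the function $e^{u^2/(2\sigma^2)}g'(u)$ is a sum of $k$ exponentials. By (B2), there is $C_4\ge1$ such that
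$$|g''(y)|\le C_4k\,d^{-1}\|g'\|_{[y-d,y+d]}\qquad\text{whenever }[y-d,y+d]\subset I.$$
Assume $g'\not\equiv0$. Let $y_0$ maximize $(\alpha/2-|y|)|g'(y)|$ on $I$, and set $d=\alpha/2-|y_0|$ and $M=|g'(y_0)|$. Then $|g'|\le2M$ within distance $d/2$ of $y_0$, so $|g''|\le8C_4kM/d$ within distance $d/4$. Hence $g'$ keeps its sign and satisfies $|g'|\ge M/2$ within distance $d/(16C_4k)$. Integration gives $Md\le32C_4k\|g\|_I$. Finally, $(\alpha/4)\|g'\|_{[0,\alpha/4]}\le Md$. ∎

The next lemma uses the duality behind moment-matching lower bounds [17]. Here $\delta_x$ is the unit mass at $x$.

**Lemma 5.** *Let $\mathcal H$ be a finite-dimensional space of bounded $C^1$ functions that contains the constants, and suppose that $\|g'\|_{[0,\alpha/4]}\le B\|g\|_I$ on $\mathcal H$. Let $\epsilon>0$, $\epsilon'=\epsilon/2$, and $\vartheta=\min\{\alpha/4,\epsilon/(2B)\}$. There are probability measures $Q_0,Q_1$ on $I$ such that*
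$$\pi_0=(1-\epsilon')\delta_0+\epsilon'Q_0,\qquad\pi_1=(1-\epsilon')\delta_\vartheta+\epsilon'Q_1$$
*give the same integral to every $g\in\mathcal H$.*

*Proof:* Since $\mathcal H$ is finite-dimensional, there is a compact interval $I'\subset I$ with $\|g\|_I\le2\|g\|_{I'}$ on $\mathcal H$. Thus $|g(\vartheta)-g(0)|\le\epsilon\|g\|_{I'}$. By the Hahn–Banach and Riesz theorems, $g(\vartheta)-g(0)=\int g\,d\mu$ on $\mathcal H$, for a signed measure $\mu$ on $I'$ of total variation at most $\epsilon$.

Taking $g=1$ shows that the positive and negative parts $\mu_+,\mu_-$ have equal mass, which is at most $\epsilon'$. Let $t=\epsilon'-(1-\epsilon')\mu_+(I')\ge0$, and set
$$\epsilon'Q_0=(1-\epsilon')\mu_++t\delta_0,\qquad\epsilon'Q_1=(1-\epsilon')\mu_-+t\delta_0.$$
Then $\pi_1-\pi_0=(1-\epsilon')(\delta_\vartheta-\delta_0-\mu)$, which annihilates $\mathcal H$. ∎

Given laws $\pi_0,\pi_1$ of the reading, let $\mathsf P_0,\mathsf P_1$ be the resulting laws of the label, and let
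$$\Xi(\omega)=\int\Phi(\omega-u)\,d(\pi_1-\pi_0)(u).$$
Suppose that $\pi_0(\{0\})\ge1/2$. By (2), $\mathsf P_0(l)\ge c(\omega_l-\omega_{l-1})$ for each bounded bin, and $\mathsf P_0(l)\ge c$ for the two outer bins. Since $\Xi(\pm\infty)=0$,
$$\chi^2(\mathsf P_1\|\mathsf P_0)=\sum_l\frac{(\Xi(\omega_l)-\Xi(\omega_{l-1}))^2}{\mathsf P_0(l)}\le C\max_{[-\beta,\beta]}\big(\Xi^2+\Xi'^2\big).\tag{21}$$

**Lemma 6.** *Apply Lemma 5 to the span in Lemma 4, with $k$ distinct nodes in $[-\beta,\beta]$. Then $\vartheta\ge c\epsilon k^{-a}$ and $\chi^2(\mathsf P_1\|\mathsf P_0)\le C\epsilon^2e^{-c\ell(k)}$.*

*Proof:* With $B=Ck^a$, we have $c\epsilon k^{-a}\le\vartheta\le C\epsilon$. The function $\Xi$ vanishes at the $k$ nodes. By the form of $\pi_0$ and $\pi_1$, for complex $\omega$ the value $|\Xi(\omega)|$ is at most $C\epsilon$ times the supremum of $|\Phi|+|\Phi'|$ on the horizontal line through $\omega$.

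For logistic noise, $|\Phi|\le1$ and $|\Phi'|\le1/\sigma$ on the strip $|\operatorname{Im}\omega|\le\pi\sigma/2$. Each factor $\tanh((\omega-\nu_l)/(2\sigma))$ has modulus one on the edges of this strip. The maximum principle for bounded analytic functions on a strip gives
$$|\Xi(\omega)|\le C\epsilon\prod_l\Big|\tanh\frac{\omega-\nu_l}{2\sigma}\Big|.$$
Within distance $\sigma$ of $[-\beta,\beta]$, each factor is at most $e^{-c}$.

For Gaussian noise, $|\Phi(\omega)|+|\Phi'(\omega)|\le Ce^{(\operatorname{Im}\omega)^2/\sigma^2}$. Apply the maximum principle to $\Xi(\omega)/\prod_l(\omega-\nu_l)$ on the disc $|\omega|\le2(\beta+\sigma)\sqrt k$. For $|\omega|\le\beta+\sigma$, this gives $|\Xi(\omega)|\le C\epsilon\,e^{Ck}(2/\sqrt k)^k$.

In both cases, $|\Xi|\le C\epsilon e^{-c\ell(k)}$ within distance $\sigma$ of $[-\beta,\beta]$. Cauchy's estimate for $\Xi'$ and (21) complete the proof. ∎

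### E. Proof of Theorem 2

*Reduction to two label laws.* We use an Assouad-type construction. Form $r$ disjoint groups of $n_0=\lfloor n/r\rfloor$ columns, and call the intersection of a row and a group a block. Give each of the $mr$ blocks an independent fair bit, and let $L^*$ equal $0$ or $\vartheta\le\alpha$ on the block according to its bit. The remaining entries are zero and are treated as having bit $0$. Then $L^*\in\mathcal L$.

Suppose that, given the bits, the labels are independent with laws $\mathsf P_0$ or $\mathsf P_1$ accordingly, and that
$$\frac{np}r\,\chi^2(\mathsf P_1\|\mathsf P_0)\le\frac12.\tag{22}$$
The two laws of the data received from a block then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, they share a common component of mass $1/2$. We may therefore generate the data so that each block is independently *hidden* with probability $1/2$, in which case its data do not depend on its bit.

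Given the data and the set of hidden blocks, the hidden bits are independent and fair. For any estimate, at least one value of each bit leads to a total absolute error of at least $n_0\vartheta/2$ on its block. The number of blocks with such an error thus dominates a Binomial$(mr,1/4)$ variable. By Hoeffding's inequality, it is at least $mr/8$ with probability at least $1-e^{-mr/32}$. Since $rn_0\ge n/2$,
$$P\big(\operatorname{err}_1(\hat X)\ge\vartheta/32\big)\ge1-e^{-m/32}.\tag{23}$$

*The noise term.* Take $C^*=0$, an independent uniform $S$, $\pi_0=\delta_0$, and $\pi_1=\delta_\vartheta$. By (21), $\chi^2\le C\vartheta^2$. Hence (22) holds for $\vartheta=c\min\{1,\sqrt{r/(np)}\}$. If $\Gamma\le1$, this $\vartheta$ is at least $c\mathcal R$, and (8) follows.

*The corruption term.* Let $\Gamma>1$. Then $\epsilon>n^{-1/2}$, so $s\ge m$.

If $k_*=K$, apply Lemmas 4 and 5 with the $K-1$ boundaries as nodes. Then $\mathsf P_0=\mathsf P_1$ and $\vartheta\ge c\epsilon K^{-a}$.

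If $k_*<K$, then $\ell(k_*+1)>\log(e+\Gamma)$. Apply Lemma 6 with $k=j(k_*+1)$ nodes, where $j$ is a large integer constant. Since $\ell(k)\ge j\ell(k_*+1)$, the left-hand side of (22) is at most $C\Gamma(e+\Gamma)^{-cj}\le1/2$. Again $\vartheta\ge c\epsilon k_*^{-a}$.

To realize these label laws, let $S'$ contain each entry independently with probability $\epsilon/2$. At each entry of $S'$, draw $u_{ij}$ from $Q_0$ or $Q_1$ according to the bit, and set $C^*_{ij}=u_{ij}-L^*_{ij}$. When $a=1$, this gives $|C^*_{ij}|\le\alpha$.

If $|S'|\le s$, let $S$ be a uniform superset of $S'$ of size $s$. Otherwise, reset $C^*=0$ and draw $S$ uniformly. By symmetry, $S$ is uniform and independent of $L^*$. By Chernoff's inequality, the reset has probability at most $e^{-s/6}\le e^{-m/6}$. Hence (23) holds with failure probability at most $2e^{-m/32}$.

Of the noise and corruption constructions, the one with the larger $\vartheta$ proves (8). The construction with the boundaries as nodes works for every $K$ and uses only $s\ge m$, not (2) or $\Gamma>1$. It proves the last statement of the theorem. ∎

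### F. Proof of Theorem 3

On the set $\|X\|_\infty\le\alpha$, the gradient of $F$ is $(A/p)$-Lipschitz and $|F|\le\alpha Amn/p$. By the descent lemma and the strong convexity of the subproblem, step $t$ decreases $F+\lambda\|\cdot\|_*$ by at least $\frac A{2p}\|X^{t+1}-X^t\|_F^2$. The initial value is zero, so
$$\sum_t\|X^{t+1}-X^t\|_F^2\le2\alpha mn.$$
The selected step therefore has length at most $\sqrt{pm}$.

Let $\Delta=\tilde L-L^*$. The optimality condition of the selected step, tested at $L^*$, and the Lipschitz bound on $\nabla F$ give
$$\langle\nabla F(\tilde L),\Delta\rangle\le\lambda(\|L^*\|_*-\|\tilde L\|_*)+2A\sqrt{m/p}\,\|\Delta\|_F.$$
We use the standard decomposition $\Delta=\Delta'+\Delta''$ (cf. [8]), where $\Delta''$ is obtained by projecting $\Delta$ onto the orthogonal complements of the column and row spaces of $L^*$. Then $\|\Delta'\|_*\le\sqrt{2r}\|\Delta\|_F$ and $\|L^*+\Delta''\|_*=\|L^*\|_*+\|\Delta''\|_*$. Hence $\|L^*\|_*-\|\tilde L\|_*\le2\|\Delta'\|_*-\|\Delta\|_*$, and
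$$\langle\nabla F(\tilde L),\Delta\rangle\le-\lambda\|\Delta\|_*+\big(2\sqrt{2r}\,\lambda+2A\sqrt{m/p}\big)\|\Delta\|_F.\tag{24}$$

For a lower bound, apply Lemma 1 to $\phi_{ij}(d)=-\mathbf 1_{[(i,j)\in\Omega]}\,d\,\psi(L^*_{ij}+d,Y_{ij})$. The lemma is uniform in $D$, so it applies to $\Delta$. By (3), with probability at least $1-e^{-pm}$,
$$\langle\nabla F(\tilde L),\Delta\rangle\ge\sum_{i,j}\varphi_0(\Delta_{ij})-\sum_S\varphi_2(\Delta_{ij})-CA\big(\sqrt{m/p}\,\|\Delta\|_*+1/p\big).\tag{25}$$
Bound the sum over $S$ by (11), and note that
$$\varphi_0(d)-\epsilon\varphi_2(d)=\frac{(1-2\epsilon)d^2-\epsilon\tau|d|}{\tau+|d|}\ge c\varphi_0(d)-C\epsilon^2\tau.$$
For large $C_2$, the term $-\lambda\|\Delta\|_*$ in (24) absorbs all the nuclear norm terms.

Let $\bar\varphi=(mn)^{-1}\sum\varphi_0(\Delta_{ij})$ and $\zeta=A\sqrt{r/(np)}$. Since $\|\Delta\|_F^2\le(\tau+2\alpha)mn\bar\varphi$, (24) and (25) give $\bar\varphi\le C(\epsilon^2\tau+\zeta\sqrt{\bar\varphi}+\zeta^2)$. Therefore
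$$\bar\varphi\le C(\epsilon^2\tau+\zeta^2),\qquad\operatorname{err}_2(\tilde L)\le C(\zeta+\epsilon\sqrt\tau).$$
The function $\varphi_0$ is convex, so $\varphi_0(\operatorname{err}_1(\tilde L))\le\bar\varphi$ by Jensen's inequality. If $\zeta\le1$, it follows that
$$\operatorname{err}_1(\tilde L)\le\sqrt{\tau\bar\varphi}+\bar\varphi\le C(\zeta+\epsilon\tau).$$
If $\zeta>1$, the same final bound holds because $\operatorname{err}_1(\tilde L)\le2\alpha$. This trivial bound and (12) now give (9). ∎

### G. Proof of Theorem 4

Let $\mathcal H_W$ be the space of expectations of functions of the $W$ labels, viewed as functions of the reading. It is spanned by the $W$-fold products of elements of $\operatorname{span}\{1,g_1,\dots,g_{K-1}\}$.

For the upper bound, use all $K'\ge c_1K$ boundaries in the window of Appendix-C. The functions $1$ and $v/(1-y_lv)$ are linearly independent. They therefore span all ratios $P(v)/\prod_l(1-y_lv)$ with $\deg P\le K'$. Consequently, $\mathcal H_W$ contains every $P/\Pi$ with
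$$\deg P\le J:=WK',\qquad\Pi(v)=\prod_l(1-y_lv)^W.$$

Suppose that $J\ge J_0$. Let $P_j$ be the truncation of $v^j\Pi$ to degrees below $J$, and let $\mu_{ji}$ be the Taylor coefficients of $P_j/\Pi$. As in Step 2 of Appendix-C, $\mu_{ji}=\mathbf 1_{[i=j]}$ for $i<J$, and $|\mu_{ji}|\le3^J(2b)^{i-j}$. The function
$$q_j=\frac{vP_j}{(j+1)\Pi}$$
belongs to $\mathcal H_W$, so it has an unbiased estimate $\hat q_j$. Its derivative in $v$ is $\sum_i\frac{i+1}{j+1}\mu_{ji}v^i=E_j$, so (16) holds.

Steps 3 and 4 now apply without change. They give a score with $\tau\le C/(WK)$ and a finite $A$ that does not depend on $m,n,r,s,p$. If $J<J_0$, then $WK\le C$, and the last score of Step 5, applied to the first copy, has the same properties. Lemma 3 gives (10).

For the lower bound, Lemmas 4 and 5 apply to $\mathcal H_W$ with $B=CWK$. They give $\vartheta\ge c\epsilon/(WK)$ and two identical laws for the $W$-tuple of labels. The argument of Appendix-E, with tuples in place of labels, completes the proof. ∎
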